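# Score-based Inverse Reinforcement Learning from Uncalibrated Experts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how well a policy can be learnt from trajectories scored on an unknown scale. The expected score is only assumed to be a nondecreasing function of the return. For short trajectories this problem is known to be unsolvable. We show that long trajectories remove the obstacle. Suppose that the logs have length $H$, mix in $\tau$ steps and have concentrability $C$. With $n$ scores and $d$ features, the minimax loss in value is, up to logarithmic factors,

$$\min\Big\{H,\ \tau\sqrt{CH}+\frac H\alpha\sqrt{\frac{C\tau d}{n}}\Big\},$$

where $\alpha$ measures how much expected scores vary across the logs. The term $\tau\sqrt{CH}$ is the price of the unknown scale. It is negligible per step precisely when $H\gg C\tau^2$. Regularised least squares attains this rate without estimating the scale, and so does logistic regression. When experts disagree, both methods nearly maximise a weighted sum of their rewards. This includes Bradley–Terry reward learning from comparisons, for which we identify the weights.

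### Keywords

Inverse Reinforcement Learning, Ordinal Feedback, Markov Decision Processes, Minimax Rates, Preference Aggregation

## 1. INTRODUCTION

Reinforcement learning needs a reward, and people find it easier to judge a finished interaction than to write one. Score-based Inverse Reinforcement Learning (SBIRL), analysed by El Asri, Piot, Geist, Laroche and Pietquin [8], builds on this observation. An expert scores logged trajectories, the scores are regressed on cumulated features, and the fitted reward is optimised. The guarantee assumes that a score equals the return plus centred noise. Later theory keeps this assumption [7, 13, 20] or uses a known link function [4, 13, 20].

Human ratings have no known calibration. They are rounded, they saturate, and each person uses the scale differently. The dialogue experiment of [8] itself models ratings as ordinal. This matters because ordinal information does not determine expected utility. Wang, Liu and Jin [23] give a problem of horizon two in which an unknown link makes the optimal policy unidentifiable. Long horizons seem worse, since the returns of a good policy can lie far above every return that was ever scored.

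We show that long horizons help. If the logging chain mixes, regression recovers the reward up to a positive factor and a small error, whatever the expert's scale. We bound the resulting loss in value and prove that no algorithm does better, up to logarithmic factors. The bound needs no smoothness of the scale and no eigenvalue condition, and it does not depend on the number of states.

Compared with the online method of [24], which also allows an unknown link, we use a fixed database and obtain global near-optimality. Ordinal losses for ratings are proposed in [15], and outcomes given by a known nonlinear aggregation are studied in [20]. For experts who disagree, Bradley–Terry fitting is known to implement the Borda count [22] and, with linear rewards, to violate Pareto optimality [10]. On long mixing trajectories we find that it is approximately utilitarian, and hence approximately Pareto optimal.

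The underlying idea is Brillinger's [3]: with Gaussian covariates, least squares finds the direction of a single-index model. Li and Duan [16] extended this to convex losses, and Plan and Vershynin [19] to high dimensions. Approximate versions for independent non-Gaussian coordinates appear in [1, 11]. For a sign link and $H$ equal weights, [1] bounds the relative bias by $H^{-1/4}$. The optimal policy bound requires a relative bias of order $\sqrt{\tau/H}$ in the corresponding Markov case, simultaneously against all additive functionals. We prove this using martingale decompositions as in [21] and complex tilting as in [6, 12].

## 2. FORMAL DESCRIPTION

Consider a Markov Decision Process with horizon $H$, finite state and action spaces, and possibly time-dependent transitions. A trajectory is $h=(X_1,\dots,X_H)$, with $X_t=(s_t,a_t)$. A reward is a sequence of functions $f=(f_t)$, and its return is written with the corresponding capital letter:

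$$F(h)=\sum_{t=1}^H f_t(X_t).$$

Discounting is the case $f_t=\gamma^{t-1}r$. The value of a policy is $J_f(\pi)=\mathbb E_\pi[F]$.

The data are $n$ independent copies $(h_i,v_i)$ of $(h,V)$. The trajectory comes from an unknown Markov policy $\pi_b$, and $V\in[0,1]$ is its score. Expectations, covariances and standard deviations (sd) without subscript refer to this distribution. Writing $d_t^\pi$ for the law of $X_t$ under $\pi$, the concentrability coefficient is

$$C_\pi=\frac1H\sum_{t,x}\frac{d_t^\pi(x)^2}{d_t^{\pi_b}(x)}\le\max_{t,x}\frac{d_t^\pi(x)}{d_t^{\pi_b}(x)}.$$

The model $\mathcal F$ is a union of $M$ linear spaces of rewards, each of dimension at most $d$. Linear features correspond to $M=1$, and an arbitrary finite class to $d=1$. With $\tau$ a bound on the mixing time defined below, the estimator is

$$(b_n,f_n)\in\operatorname*{argmin}_{b\in\mathbb R,\ f\in\mathcal F}\ \frac1n\sum_{i=1}^n\Big[\Phi\big(b+F(h_i)\big)-v_i\big(b+F(h_i)\big)\Big]+\tau^2\|f\|_\infty^2.\tag{1}$$

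The choice $\Phi(z)=z^2/2$ gives SBIRL with an intercept and a penalty. The choice $\Phi(z)=\ln(1+e^z)$ gives logistic regression. Both problems are convex when $M=1$. The learnt policy $\pi_n$ maximises $J_{f_n}$ over a class $\Pi$. As in [8], this planning step is taken to be exact.

## 3. ANALYSIS

Throughout, $K$ denotes a positive absolute constant whose value may change between occurrences.

**Assumption 1.** *Each trajectory is scored by one of finitely many experts. Expert $k$ is drawn with probability $p_k$, independently of the trajectory, and $k$ is not recorded. There are a reward $r^k$ with $\|r^k\|_\infty\le1$ and a nondecreasing $g_k:\mathbb R\to[0,1]$ such that*

$$\mathbb E[V\mid h,k]=g_k(R^k(h)).$$

Constant scores carry no information. For two independent logged trajectories $h,h'$, we therefore define

$$\alpha_k=\mathbb E\big|g_k(R^k(h))-g_k(R^k(h'))\big|,\qquad\alpha=\sum_kp_k\alpha_k,\qquad y=\sqrt{\ln(eH/\alpha)},$$

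and suppose $\alpha>0$. An expert who approves the best fraction $p$ of the logs has $\alpha_k=2p(1-p)$.

**Assumption 2.** *For an integer $1\le\tau\le H$ and every $t\le H-\tau$, the laws of $X_{t+\tau}$ under $\pi_b$, given any two possible values of $X_t$, are within total variation distance $1/2$.*

No other policy is required to mix.

### 3.1 Propagation of errors

We first identify the reward that regression estimates. Let $\sigma_k=\operatorname{sd}(R^k)$ and $\sigma_k^+=\max(\sigma_k,K_0\tau y)$, where $K_0\ge1$ is the absolute constant of Proposition 1 in Appendix A. Put

$$c_k=\begin{cases}\operatorname{Cov}(g_k(R^k),R^k)/\sigma_k^2&\text{if }\sigma_k\ge K_0\tau y,\\ \operatorname{sd}(g_k(R^k))/\sigma_k^+&\text{otherwise,}\end{cases}\qquad c=\sum_kp_kc_k,\qquad\bar r=\sum_k\frac{p_kc_k}{c}\,r^k.$$

If the experts share a reward $r$ and differ only in their scales, then $\bar r=r$.

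**Theorem 1 (From scores to rewards).** *Under Assumptions 1 and 2, $\alpha_k/(K\sigma_k^+)\le c_k\le1/\sigma_k^+$ for all $k$. Moreover, every reward $f$ satisfies*

$$|\operatorname{Cov}(V-c\bar R,F)|\le Kc\,\tau y\,\operatorname{sd}(F).\tag{2}$$

PROOF. See Appendix A. □

Thus population least squares, on any linear model containing $\bar r$, returns $c$ times a return that is within $K\tau y$ of $\bar R$ in standard deviation. By comparison, $\operatorname{sd}(\bar R)$ is typically of order $\sqrt H$ or more. The next result transfers such an error to other policies.

**Theorem 2 (From rewards to values).** *If $\hat\pi$ maximises $J_f$ over $\Pi$, then for every reward $r$ and every $\pi\in\Pi$,*

$$J_r(\pi)-J_r(\hat\pi)\le\sqrt H\big(\sqrt{C_\pi}+\sqrt{C_{\hat\pi}}\big)\min_{\kappa\ge0}\operatorname{sd}(\kappa F-R).$$

PROOF. See Appendix B. □

That state-action coverage suffices for this transfer is due to Jia, Rakhlin and Xie [13]; see also [20]. We claim no novelty for this step.

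### 3.2 A finite sample analysis

**Theorem 3 (Upper bound).** *Let Assumptions 1 and 2 hold, with $\bar r\in\mathcal F$. For the logistic loss, assume also that $\mathbb E[V\mid h]\in[\frac1{20},\frac{19}{20}]$. Let $0<\delta\le\frac12$, $D=d+\ln(M/\delta)$ and $n\ge D\ln^2(en/\delta)$. With probability at least $1-\delta$,*

$$\min_{\kappa\ge0}\operatorname{sd}(\kappa F_n-\bar R)\le K\Big(\tau y+\frac1\alpha\sqrt{\frac{\tau HD}{n}}\Big).\tag{3}$$

*On the same event, for every $\pi\in\Pi$ and with $C=\max(C_\pi,C_{\pi_n})$,*

$$J_{\bar r}(\pi)-J_{\bar r}(\pi_n)\le K\Big(\tau\sqrt{CH\ln\frac{eH}\alpha}+\frac H\alpha\sqrt{\frac{C\tau D}{n}}\Big).\tag{4}$$

PROOF. See Appendix C. □

The condition $\bar r\in\mathcal F$ holds if the experts share a reward in $\mathcal F$, or if $\mathcal F$ is a linear space containing all their rewards. The extra condition for the logistic loss can be enforced by replacing each score $v$ with $0.05+0.9v$.

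Since $\bar r$ is a convex combination, no policy in $\Pi$ can improve the value of every expert by more than the right side of (4). Per step, and ignoring logarithms, that bound is

$$\tau\sqrt{C/H}+\alpha^{-1}\sqrt{C\tau D/n}.$$

The first term decreases with the horizon, and the second does not depend on it.

### 3.3 Optimality

One might expect to remove the first term by estimating the scale. In the worst case this is impossible.

**Theorem 4 (Lower bound).** *Let $3\le\tau\le H$, $d\ge2$, $0<\alpha\le1/100$, $L=\ln(80n)$ and $4\le C\le H/L$. Consider problems with:*

- *one expert satisfying Assumption 1, with $\alpha_1\ge\alpha$;*
- *a linear model of dimension at most $d$ containing that expert's reward $r$;*
- *logs satisfying Assumption 2, with $d_t^\pi\le C\,d_t^{\pi_b}$ for all $t$ and all policies $\pi$.*

*For every algorithm, even one that knows the dynamics and $\pi_b$, there is such a problem on which its output $\hat\pi$ satisfies*

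$$\max_\pi J_r(\pi)-\mathbb E\,J_r(\hat\pi)\ge\frac1K\min\Big\{H,\ \tau\sqrt{\frac{CH}{L}}+\frac H\alpha\sqrt{\frac{C\tau d}{n}}\Big\}.$$

PROOF. See Appendix D. □

Where both apply, Theorems 3 and 4 match in all six parameters up to logarithmic factors. The first term already arises with two states, two actions, two features and a noiseless expert. When $C\tau^2\ge HL$, every algorithm can lose a constant per step. In particular, the mixing assumption cannot simply be dropped.

## 4. APPLICATIONS

Theorem 1 and inequality (3) concern only the chain $(X_t)$. This lets us treat two other forms of feedback.

### 4.1 Comparisons by experts who disagree

Suppose that expert $k$ sees two independent logged trajectories and prefers the first with probability $g_k(R^k(h)-R^k(h'))$. Here $g_k$ is unknown, nondecreasing, and satisfies $g_k(-x)=1-g_k(x)$. Replace $F(h_i)$ by $F(h_i)-F(h_i')$ in (1). With the logistic loss and no intercept, this is regularised Bradley–Terry reward learning, as used in [5].

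**Corollary 1.** *Theorem 3 holds for comparisons, with $\alpha$, $y$ and the weights defined on pairs. For the logistic loss, the intercept may be omitted. Suppose further that $g_k(x)=\frac12(1+\theta\operatorname{sign}x)$ for a common $\theta\in(0,0.9]$, and that $\sigma_k=\operatorname{sd}(R^k(h))\ge K_0\tau y$ for all $k$. Then (3) and (4) also hold with $\bar r$ replaced by*

$$\frac{\sum_kp_k\,r^k/\sigma_k}{\sum_kp_k/\sigma_k}.$$

PROOF. See Appendix E. □

So the learnt policy nearly maximises total utility after each expert's return has been normalised to unit variance on the logs. This rule was advocated on philosophical grounds in [17]. Here it emerges from anonymous comparisons, without estimating any individual reward.

### 4.2 Unknown discounting

In [8], the expert and the learner use the same discount factor. Real experts may instead favour early or recent events in unknown ways.

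**Corollary 2.** *Let $(X_t)$ be homogeneous and stationary. Suppose $r_t^k=\gamma_{k,t}\,r$ for unknown $\gamma_{k,t}\in[0,1]$ and $\|r\|_\infty\le1$. In Theorem 3, replace the condition $\bar r\in\mathcal F$ by the condition that $\mathcal F$ consists of time-independent rewards and contains $r$. Then (3) and (4) hold for the undiscounted reward $r$, with right sides divided by $\min_k\frac1H\sum_t\gamma_{k,t}$.*

PROOF. See Appendix E. □

For exponential discounts whose effective horizons are at least $H$, this divisor is at least $1/2$.

## 5. CONCLUSION

Learning from scored trajectories does not require calibrated experts. On logs that mix, the worst-case price of an unknown scale is $\tau\sqrt{CH}$ up to logarithmic factors, and regularised regression pays no more. The same mechanism makes preference learning approximately utilitarian. Our analysis assumes a Markov logging policy, a known bound on its mixing time and exact planning. Relaxing these conditions, and closing the logarithmic gap in the first term, remain open.

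## APPENDIX

We write $\|\cdot\|_p$ for the $L^p$ norm under the logging distribution, and $\|\cdot\|=\|\cdot\|_2$.

## A. FROM SCORES TO REWARDS

### A.1 Blocks and tilting

Extend the chain by deterministic states at time $0$ and after time $H$. Put $N=\lceil H/4\tau\rceil\le H/\tau$ and $W_j=X_{4\tau j}$. Block $j$ is $(X_{4\tau(j-1)},\dots,X_{4\tau j})$.

The Dobrushin coefficient of a kernel is the largest total variation distance between its rows. It is submultiplicative, so the kernel $Q$ from $W_{j-1}$ to $W_j$ has coefficient at most $1/16$. On centred complex functions, $Q$ therefore contracts $L^\infty$ by a factor $1/8$. The self-adjoint Markov kernel $Q^*Q$ also has coefficient at most $1/16$, which bounds its eigenvalues on centred functions. Hence both $Q$ and $Q^*$ contract centred functions in $L^2$ by a factor $1/4$.

Call $S=\sum_{j\le N}S_j$ a *block martingale* if each $S_j$ is a real function of block $j$ with mean zero given the earlier blocks. Call it *bounded* if $|S_j|\le B:=12\tau$. Partial sums are again block martingales.

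The Doob decomposition makes every centred return a block martingale. It is bounded when $\|f\|_\infty\le1$. Indeed, the rewards collected during a block have oscillation at most $8\tau$, and the expected later reward has oscillation at most $\sum_{i\ge1}2\cdot2^{-\lfloor i/\tau\rfloor}\le4\tau$. Consequently,

$$\operatorname{sd}(F)\le12\sqrt{\tau H}\,\|f\|_\infty.\tag{5}$$

**Lemma 1.** *Let $S$ be a bounded block martingale of variance $s^2$, let $F$ be any block martingale, and let $z\in\mathbb C$ satisfy $|z|\le z_0:=1/(100B)$. Then $\psi_S(z):=\mathbb Ee^{zS}\ne0$. The functions*

$$u_j^-=\frac{\mathbb E[e^{zS_{\le j}}\mid W_j]}{\psi_{S_{\le j}}(z)},\qquad u_j^+=\frac{\mathbb E[e^{zS_{>j}}\mid W_j]}{\psi_{S_{>j}}(z)},\qquad m_F(z)=\frac{\mathbb E[Fe^{zS}]}{\psi_S(z)}$$

*satisfy $\|u_j^--1\|\le\frac18$, $\|u_j^+-1\|_\infty\le\frac18$ and $|m_F(z)|\le64|z|s\|F\|$.*

PROOF. Let $\eta_j=e^{zS_j}$. Then $\|\eta_j-1\|_\infty\le1/50$ and $\|\eta_j-1\|\le2|z|\|S_j\|$.

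Start from $u_N^+=1$ and suppose $\|u_j^+-1\|_\infty\le1/8$. Put $Y=(\eta_j-1)u_j^+$. By the Markov property, $\psi_{S_{>j-1}}=(1+\mathbb EY)\psi_{S_{>j}}$ and

$$(1+\mathbb EY)(u_{j-1}^+-1)=\mathbb E[u_j^+-1\mid W_{j-1}]+\mathbb E[Y\mid W_{j-1}]-\mathbb EY.$$

For $p\in\{2,\infty\}$ we have $\|Y\|_p\le\|\eta_j-1\|_p+\frac1{50}\|u_j^+-1\|_p$. In particular $|1+\mathbb EY|\ge0.97$. Contraction gives

$$\|u_{j-1}^+-1\|_p\le\tfrac12\|u_j^+-1\|_p+3\|\eta_j-1\|_p\le\tfrac18.$$

This closes the induction and shows $\psi_S\ne0$. The same argument with $Q^*$ and $p=2$, starting from $u_0^-=1$, treats $u_j^-$. The two recursions also give

$$\Big(\sum_j\|u_j^\pm-1\|^2\Big)^{1/2}\le6\Big(\sum_j\|\eta_j-1\|^2\Big)^{1/2}\le12|z|s.$$

Set $\Gamma_j=u_{j-1}^-\eta_ju_j^+$. Then

$$\|\Gamma_j-1\|\le1.2\big(\|u_{j-1}^--1\|+\|\eta_j-1\|+\|u_j^+-1\|\big)\le\tfrac12,$$

and $\sum_j\|\Gamma_j-1\|^2\le(32|z|s)^2$. The conditional expectation of $e^{zS}$ given block $j$ is a constant multiple of $\Gamma_j$. Since $\mathbb EF_j=0$,

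$$m_F(z)=\sum_j\frac{\mathbb E[F_j(\Gamma_j-1)]}{\mathbb E\Gamma_j}.$$

Now use $|\mathbb E\Gamma_j|\ge\frac12$ and the Cauchy–Schwarz inequality. □

Cauchy's estimate gives $|m_F''(z)|\le512s\|F\|/z_0$ for $|z|\le z_0/2$. Put $T=z_0/2048$, an absolute constant divided by $\tau$. Since $m_F'(0)=\mathbb E[FS]$,

$$|m_F'(z)-\mathbb E[FS]|\le K\tau s|z|\|F\|\qquad(|z|\le2T).\tag{6}$$

Let $\Lambda=\ln\psi_S$, so that $\Lambda'=m_S$. On $|z|\le2T$ we obtain $|\Lambda''-s^2|\le s^2/2$ and $|\Lambda'''|\le K\tau s^2$. Thus $\psi_S(\lambda)\le e^{\lambda^2s^2}$ for real $|\lambda|\le2T$. For $0\le\lambda\le T$ and real $|\omega|\le T$, Taylor's formula gives

$$\Lambda'(\lambda)\ge\lambda s^2/2,\qquad|\psi_S(\lambda+i\omega)|\le\psi_S(\lambda)e^{-s^2\omega^2/4}.\tag{7}$$

Let $\mathbb P_\lambda$ have density $e^{\lambda S}/\psi_S(\lambda)$. Using $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$, we also get

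$$\big|\mathbb E_\lambda e^{i\omega(S-\Lambda'(\lambda))}-e^{-\Lambda''(\lambda)\omega^2/2}\big|\le K\tau s^2|\omega|^3e^{-s^2\omega^2/4}.\tag{8}$$

Esseen's inequality [9, XVI.3] bounds the distance between the two distribution functions by $K/(Ts)$ plus the integral over $[-T,T]$ of (8) divided by $|\omega|$. Hence

$$\sup_x\big|\mathbb P_\lambda(S\le x)-\mathbb P\big(\mathcal N(\Lambda'(\lambda),\Lambda''(\lambda))\le x\big)\big|\le K\tau/s.\tag{9}$$

### A.2 Smoothing

**Lemma 2.** *Let $R$ be a bounded block martingale with standard deviation $\sigma\ge1/T$, and let $F$ be any block martingale. Let $0\le\lambda\le T$ and $q=1+\lambda\sigma$. There is a random variable $G\ge|F|$ such that*

$$|\mathbb E[Ge^{(\lambda+i\omega)R}]|\le Kq\|F\|\psi_R(\lambda)e^{-\sigma^2\omega^2/8}\qquad(|\omega|\le T).$$

PROOF. Put $\vartheta=\sigma/(2q)\ge1/(4T)\ge B$. Split $\{1,\dots,N\}$ greedily into intervals $I$ whose partial sums $R_I$ have variance in $[\vartheta^2,2\vartheta^2]$, except that the last variance may be smaller. There are at most $5q^2$ intervals. Take $G=\sum_I|F_I|$. Orthogonality gives $\sum_I\|F_I\|\le\sqrt5\,q\|F\|$.

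For $I=(j,l]$ and $z=\lambda+i\omega$, the Markov property yields

$$\mathbb E[|F_I|e^{zR}]=\psi_{R_{\le j}}(z)\,\psi_{R_{>l}}(z)\,\mathbb E[|F_I|\,u_j^-e^{zR_I}u_l^+].$$

By Lemma 1, $\mathbb E[e^{2\lambda R_I}\mid W_j]\le\frac98e^{8\lambda^2\vartheta^2}\le K$. Cauchy–Schwarz therefore bounds the last factor by $K\|F_I\|$.

The variances of $R_{\le j}$ and $R_{>l}$ sum to at least $\sigma^2/2$. By (7), the first two factors have product at most $\psi_{R_{\le j}}(\lambda)\psi_{R_{>l}}(\lambda)e^{-\sigma^2\omega^2/8}$ in modulus.

Finally, apply the same factorisation with $z=\lambda$ and with $1$ in place of $|F_I|$. There $u_j^-$ is nonnegative with mean one, $u_l^+\ge7/8$, and $\mathbb E[e^{\lambda R_I}\mid W_j]\ge1$ by Jensen's inequality. So $\psi_{R_{\le j}}(\lambda)\psi_{R_{>l}}(\lambda)\le\frac87\psi_R(\lambda)$. Sum over $I$. □

**Lemma 3.** *On a finite probability space, let $\mathbb EY=0$ and $G\ge|Y|$. For every real random variable $R$,*

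$$\sup_x|\mathbb E[Y;R>x]|\le K\int_{-T}^T\Big(\frac{|\mathbb E[Ye^{i\omega R}]|}{|\omega|}+\frac{|\mathbb E[Ge^{i\omega R}]|}{T}\Big)d\omega.$$

PROOF. Let $\zeta$ be independent, with density proportional to $(\sin(x/4)/x)^4$. Its characteristic function vanishes outside $[-1,1]$, and $\mathbb E|\zeta|\le K$.

The function $x\mapsto\mathbb E[Y;R+\zeta/T>x]$ is integrable because $\mathbb EY=0$. Its Fourier transform is $\mathbb E[Ye^{i\omega R}]\,\mathbb E[e^{i\omega\zeta/T}]/(i\omega)$. Fourier inversion bounds it by the first part of the integral.

Removing $\zeta$ changes this function by at most

$$\mathbb E[G;|R-x|\le|\zeta|/T]\le(1+\mathbb E|\zeta|)\sup_{x'}\mathbb E[G;|R-x'|\le1/T].$$

The Fejér kernel $\frac1T\int_{-T}^T(1-|\omega|/T)e^{i\omega x}d\omega$ is nonnegative, and exceeds $0.9$ for $|x|\le1/T$. This bounds the supremum by the second part. □

### A.3 One expert

**Proposition 1.** *There is an absolute constant $K_0$ with the following property. Let $\|r\|_\infty\le1$, $y\ge1$ and $\sigma=\operatorname{sd}(R)\ge K_0\tau y$. Let $g:\mathbb R\to[0,1]$ be nondecreasing, and put $c_g=\operatorname{Cov}(g(R),R)/\sigma^2$. Then, for an independent copy $R'$ and every reward $f$,*

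$$c_g\ge\frac{\mathbb E|g(R)-g(R')|}{K\sigma},\qquad|\operatorname{Cov}(g(R)-c_gR,F)|\le K\tau y\Big(c_g+\frac{e^{-y^2}}\sigma\Big)\operatorname{sd}(F).$$

PROOF. Centre $R$ and $F$. Subtracting from $F$ its projection on $R$ preserves the covariance and does not increase $\operatorname{sd}(F)$. So assume $\mathbb E[FR]=0$.

Up to a constant, $g(R)$ is a nonnegative combination of indicators $1\{R>x\}$, with total weight at most one and with no $x$ an atom of $R$. Both $c_g$ and $\mathbb E|g(R)-g(R')|$ are linear in these weights. It therefore suffices to treat one indicator. Replacing $R$ by $-R$ and the event by its complement if necessary, assume $x\ge0$. Write $p=\mathbb P(R>x)$, and assume $p>0$.

*First inequality.* By (9), for $K_0$ large, $\mathbb E[R\mid R>x]\ge\mathbb E[R\mid R>0]\ge\sigma/K$. Also $\mathbb E[R\mid R>x]\ge x$. Thus

$$c_g\ge\frac{p(1+x/\sigma)}{K\sigma}.\tag{10}$$

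This suffices, since $\mathbb E|g(R)-g(R')|\le2p$.

*A bound for each tilt.* Fix $0\le\lambda\le T$, and put $q=1+\lambda\sigma$ and $Y=F-m_F(\lambda)$. Then $\mathbb E_\lambda Y=0$. By (6) and (7),

$$|\mathbb E_\lambda[Ye^{i\omega R}]|=|m_F(\lambda+i\omega)-m_F(\lambda)|\,\frac{|\psi_R(\lambda+i\omega)|}{\psi_R(\lambda)}\le K\tau\sigma\|F\|\,|\omega|(\lambda+|\omega|)e^{-\sigma^2\omega^2/4}.$$

Apply Lemma 3 under $\mathbb P_\lambda$, with majorant $G+|m_F(\lambda)|$. Here $G$ comes from Lemma 2, and $|m_F(\lambda)|\le64q\|F\|$. Integrating gives

$$\sup_{x'}|\mathbb E_\lambda[Y;R>x']|\le Kq\,\tau\|F\|/\sigma.$$

Let $\bar p=\psi_R(\lambda)e^{-\lambda x}\ge p$. We have $\mathbb E[Y;R>x]=\bar p\,\mathbb E_\lambda[Ye^{-\lambda(R-x)};R>x]$ and

$$e^{-\lambda(R-x)}1\{R>x\}=1\{R>x\}-\int_0^\infty\lambda e^{-\lambda v}1\{R>x+v\}\,dv.$$

Moreover, (6) gives $|m_F(\lambda)|\le K\tau\sigma\lambda^2\|F\|$. Combining these facts,

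$$|\mathbb E[F;R>x]|\le K\frac\tau\sigma\|F\|\,(q^2p+q\bar p).\tag{11}$$

*Case $x>3y\sigma$.* Choose $\lambda=y/\sigma\le T$. Then $q\le2y$ and $\bar p\le e^{-2y^2}$. So (11) is at most $K\tau ye^{-y^2}\|F\|/\sigma$.

*Case $x\le3y\sigma$.* For $K_0$ large, $6y/\sigma\le T$. By (7), there is $\lambda\le2x/\sigma^2$ with $\Lambda'(\lambda)=x$. Then $q\le1+2x/\sigma\le7y$. By (9), again for $K_0$ large,

$$\mathbb P_\lambda(0<R-x\le\sigma/q)\ge\frac1{10q}-\frac{K\tau}\sigma\ge\frac1{20q}.$$

On this event $\lambda(R-x)\le1$, so $p\ge\bar p/(20eq)$. Thus (11) is at most $K\tau q^2p\|F\|/\sigma$. By (10), this is at most $K\tau yc_g\|F\|$. □

### A.4 Proof of Theorem 1

The bound $c_k\le1/\sigma_k^+$ follows from Cauchy–Schwarz.

If $\sigma_k<K_0\tau y$, the lower bound follows from $\alpha_k\le\sqrt2\operatorname{sd}(g_k(R^k))$. In this case,

$$|\operatorname{Cov}(g_k(R^k)-c_kR^k,F)|\le2\operatorname{sd}(g_k(R^k))\operatorname{sd}(F)=2K_0c_k\tau y\operatorname{sd}(F).$$

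For the other experts, use Proposition 1. If there is such an expert $k$, then (5) gives $K_0\tau y\le12H$, so every $\sigma_l^+$ is at most $12H$. Hence $c\ge\alpha/(KH)$ and $e^{-y^2}/\sigma_k\le Kc$. Averaging over $k$ proves (2). □

## B. FROM REWARDS TO VALUES

For a reward $f$, let $A_t(s,a)$ be the advantage function of $\pi_b$. The performance difference identity [14] states that

$$J_f(\pi)-J_f(\pi_b)=\sum_t\mathbb E_\pi A_t(X_t).$$

Under $\pi_b$, the variable $A_t(X_t)$ is the increment of the Doob martingale of $F$ when $a_t$ is revealed. Thus $\sum_t\mathbb EA_t^2\le\operatorname{Var}(F)$. By Cauchy–Schwarz,

$$|J_f(\pi)-J_f(\pi_b)|\le\sqrt{HC_\pi}\,\operatorname{sd}(F).$$

Apply this to the reward $r-\kappa f$, for both $\pi$ and $\hat\pi$. Since $J_{\kappa f}(\pi)\le J_{\kappa f}(\hat\pi)$, Theorem 2 follows. □

## C. FINITE SAMPLE ANALYSIS

By Theorem 2, it suffices to prove (3). We combine the comparison with a best linear predictor used in [11, 19] with Mendelson's small-ball method [18]. From Theorem 1 we use only (2), for $f$ in the span of $\mathcal F$, and the bounds

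$$\frac{\alpha}{K(\sqrt{\tau H}+\tau y)}\le c\le\frac1{\tau y}.$$

Centre $\bar R$ and write $\bar\sigma=\operatorname{sd}(\bar R)$. Taking $F=\bar R$ in (2) gives $c\bar\sigma\le K$. Because $\kappa=0$ is allowed, we may assume

$$\bar\sigma\ge K_1\big(\tau y+\alpha^{-1}\sqrt{\tau HD/n}\big)$$

for a large absolute constant $K_1$. The constants $K$ below do not depend on $K_1$. By (5),

$$c\ge\frac\alpha{K\sqrt{\tau H}},\qquad\rho:=c\tau y+\sqrt{D/n}\le\frac K{K_1}.\tag{12}$$

**Step 1: a reference predictor.** Let $Z_0=b_0+c_0\bar R$ minimise $\mathbb E[\Phi(Z)-VZ]$ over affine functions $Z$ of $\bar R$. Put $\xi=V-\Phi'(Z_0)$, so that $\mathbb E\xi=\mathbb E[\xi\bar R]=0$. We claim that

$$\|Z_0\|\le K,\qquad c/K\le c_0\le Kc,\qquad|\operatorname{Cov}(\xi,F)|\le Kc\tau y\operatorname{sd}(F).\tag{13}$$

Let $c'=\operatorname{Cov}(V,\bar R)/\bar\sigma^2$. By (2), $|c'-c|\le Kc\tau y/\bar\sigma\le c/2$. Hence (2) also holds with $c'$ in place of $c$. For least squares, $b_0=\mathbb EV$ and $c_0=c'$, which proves (13).

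For the logistic loss, the conditional expected loss at $z$ is at least $|z|/20$. So the minimiser exists and $\mathbb E|Z_0|\le20\ln2$. Since $\mathbb E|\bar R|\ge\bar\sigma/K$ by (9), we get $|b_0|+|c_0|\bar\sigma\le K$. With tildes denoting an independent copy, the first-order condition reads

$$c'\bar\sigma^2=\tfrac12\mathbb E\big[(\Phi'(Z_0)-\Phi'(\tilde Z_0))(\bar R-\tilde R)\big].$$

It forces $c_0>0$, and its right side is at most $c_0\bar\sigma^2$. Restricting to $\bar R\in(\bar\sigma,2\bar\sigma]$ and $\tilde R\in(-\bar\sigma,0]$, and using (9), shows that it is at least $c_0\bar\sigma^2/K$. Finally, $\Phi'(Z_0)$ is a nondecreasing $[0,1]$-valued function of $\bar R$ with regression slope $c'$. Proposition 1 and $e^{-y^2}\le Kc$ give

$$|\operatorname{Cov}(\Phi'(Z_0)-c'\bar R,F)|\le Kc\tau y\operatorname{sd}(F).$$

This completes the proof of (13).

**Step 2: moments.** Consider pairs $(b,f)$, with $f$ in the sum of $\mathbb R\bar r$ and one of the spaces forming $\mathcal F$. These pairs form $M$ spaces of dimension at most $d+2$. Writing $\Delta=b+F$, equip them with the norm

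$$\|\Delta\|_*^2=\mathbb E\Delta^2+\tau^2\|f\|_\infty^2.$$

If $\|\Delta\|_*\le1$, then $S=\tau(F-\mathbb EF)$ is a bounded block martingale and $\psi_S(\pm T)\le e$. Therefore $\|\Delta\|_p\le Kp\|\Delta\|_*$ for all $p\ge1$. By (13), $\|Z_0\|_*\le K$, so also $\|\xi\|_p\le Kp$.

**Step 3: the linear term.** Let $\mathbb E_n$ denote the empirical mean, and let $\ell=\ln(en/\delta)$. Put $\bar\xi=\xi1\{|\xi|\le K\ell\}$, with $K$ such that $\mathbb P(\xi\ne\bar\xi)\le e^{-2\ell}$. Then $\|\xi-\bar\xi\|\le K/\sqrt n$, and the two variables agree on the sample with probability at least $1-\delta/3$.

For $\|\Delta\|_*\le1$ and integers $p\ge2$,

$$\mathbb E|\bar\xi\Delta|^p\le(K\ell)^{p-2}\|\xi\|_4^2\|\Delta\|_{2p}^p\le K\,p!\,(K\ell)^{p-2}.$$

Bernstein's inequality [2] bounds $|(\mathbb E_n-\mathbb E)\bar\xi\Delta|$ by $K(\sqrt{t/n}+\ell t/n)$ with probability at least $1-2e^{-t}$. Apply it with $t=KD$ on a $\frac12$-net of each unit ball, of size at most $5^{d+2}$. Using linearity, $n\ge D\ell^2$ and (13), we obtain, with probability at least $1-2\delta/3$,

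$$|\mathbb E_n[\xi\Delta]|\le K\rho\|\Delta\|_*\quad\text{for all pairs }(b,f).\tag{14}$$

**Step 4: curvature.** Define

$$\mathcal B(\Delta)=\Phi(Z_0+\Delta)-\Phi(Z_0)-\Phi'(Z_0)\Delta\ge0.$$

Suppose $\mathbb E\Delta^2\ge\|\Delta\|_*^2/2$. The Paley–Zygmund inequality gives $\mathbb P(|\Delta|\ge\|\Delta\|_*/2)\ge3p_0$ for an absolute $p_0>0$. Choose an absolute $K_2$ with $\mathbb P(|Z_0|>K_2)\le p_0$. The event

$$\{|\Delta|\ge\|\Delta\|_*/2,\ |Z_0|\le K_2\}$$

then has probability at least $2p_0$.

In each space, these events belong to a class of VC dimension at most $Kd$. By the VC inequality [2], with probability at least $1-\delta/3$ all their empirical frequencies are within $K\sqrt{D/n}\le p_0$ of their probabilities. On such an event, $\mathcal B(\Delta)\ge\min(\|\Delta\|_*^2,\|\Delta\|_*)/K$, since $\Phi$ is convex and $\Phi''\ge1/K$ on $[-K_2-1,K_2+1]$. Hence

$$\mathbb E_n\mathcal B(\Delta)+\tfrac12\tau^2\|f\|_\infty^2\ge\min(\|\Delta\|_*^2,\|\Delta\|_*)/K.\tag{15}$$

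If instead $\mathbb E\Delta^2<\|\Delta\|_*^2/2$, the penalty term alone gives (15).

**Step 5: conclusion.** Let $(b_n,f_n)$ have objective (1) no larger than that of $Z_0$. Put $\Delta=b_n+F_n-Z_0$ and $f=f_n-c_0\bar r$. Since $\|f\|_\infty^2\le2\|f_n\|_\infty^2+2c_0^2$,

$$\mathbb E_n\mathcal B(\Delta)+\tfrac12\tau^2\|f\|_\infty^2\le\mathbb E_n[\xi\Delta]+2\tau^2c_0^2.$$

By (13)–(15),

$$\min(\|\Delta\|_*^2,\|\Delta\|_*)\le K(\rho\|\Delta\|_*+\rho^2).$$

For $K_1$ large, (12) rules out $\|\Delta\|_*\ge1$. Thus $\|\Delta\|_*\le K\rho$. In particular, the minimum in (1) is attained on this event. Finally, $\operatorname{sd}(F_n/c_0-\bar R)\le K\rho/c$, which is (3) by (12). □

## D. LOWER BOUND

**The environment.** Put $m=\lfloor(\tau-1)/2\rfloor\ge\tau/4$, and divide time into periods of length $2m$. There are $N=\lfloor H/2m\rfloor$ complete periods, and $mN\ge H/4$. Any remaining steps follow the same dynamics and have zero reward.

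States and actions are bits, and the initial state is uniform. Fix $\beta\in[0,1/8]$. At position $j\le m$ of a period, with probability $1/j$ the state is redrawn from a Bernoulli law of mean $\frac12-\beta a_t$. Otherwise it is unchanged. During the second half of the period, the state is frozen and the reward is $s_t$. The logging policy plays action $1$ independently with probability $2/C$.

Under any policy, $\mathbb P_\pi(s_t=1)\in[\frac38,\frac12]$. So $d_t^\pi/d_t^{\pi_b}\le\frac43\cdot\frac C2\le C$. The state is always redrawn at position $1$, and $\tau\ge2m+1$. Thus $X_{t+\tau}$ is independent of $X_t$ under $\pi_b$, and Assumption 2 holds.

Let $Y$ count the complete periods whose frozen state is $1$. Let $U$ count the uses of action $1$ in their first halves. By induction on $j$, the expected state after position $j$ is the average of the first $j$ values of $\frac12-\beta\mathbb E_\pi a_t$. Hence, for every policy,

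$$m\,\mathbb E_\pi Y=mN/2-\beta\,\mathbb E_\pi U.\tag{16}$$

**The first term.** Put

$$w=3\sqrt{HL/C},\qquad\varepsilon=\min\Big\{\frac1{16},\frac m{12w}\Big\},\qquad\beta=2\varepsilon.$$

Consider two rewards, equal to $\varepsilon a_t$ and $3\varepsilon a_t$ during first halves. They lie in a common model of dimension two, and their returns are

$$R_1=mY+\varepsilon U,\qquad R_2=mY+3\varepsilon U.$$

By (16), the corresponding values are $mN/2-\varepsilon\mathbb E_\pi U$ and $mN/2+\varepsilon\mathbb E_\pi U$. The two losses of any policy therefore sum to $\varepsilon mN$.

Under $\pi_b$, the variable $U$ is binomial with variance at most $2H/C$. Since $L\le H/C$, Bernstein's inequality gives

$$\mathbb P(|U-\mathbb EU|>w)\le2e^{-L}=\frac1{40n}.$$

Call a trajectory typical if $|U-\mathbb EU|\le w$. Since $3\varepsilon w\le m/4$, different values of $Y$ place typical returns in disjoint intervals, for either reward. Let $\chi$ map each interval for $R_1$ affinely onto its counterpart for $R_2$, and interpolate linearly between them. This defines an increasing function, which can be taken to have all slopes in $[\frac12,3]$. On typical trajectories, $R_2=\chi(R_1)$.

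For any scale $g$, the noiseless experts $g(R_2)$ and $(g\circ\chi)(R_1)$ thus produce identical datasets with probability at least $39/40$.

It remains to choose an informative $g$. Under $\pi_b$, the variable $Y$ is binomial with atoms of mass at most $5/8$. So some integer $l$ satisfies $\mathbb P(Y>l)\in[\frac3{16},\frac{13}{16}]$. Take for $g$ a threshold between intervals $l$ and $l+1$. Both experts approve with probability within $1/40$ of $\mathbb P(Y>l)$, so both have $\alpha_1\ge1/4$.

For one of the two experts, the expected loss is at least

$$\frac{39}{80}\,\varepsilon mN\ge\frac1K\min\{H,\tau\sqrt{CH/L}\}.$$

**The second term.** Take $\beta=0$. Add to the state a pair $(i_t,\zeta_t)$, drawn independently and uniformly from $\{1,\dots,d-1\}\times\{-1,1\}$. This preserves the mixing and coverage bounds. For $\nu\in\{-1,1\}^{d-1}$ and $0<\varepsilon\le1$, let the reward in first halves be $\varepsilon a_t\zeta_t\nu_{i_t}$. These rewards lie in a model of dimension $d$.

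Put $\sigma_0=\operatorname{sd}(mY)=m\sqrt N/2$, so that $\sigma_0^2\ge\tau H/64$. Scores are Bernoulli with mean

$$g(R)=\frac12+25\alpha\,\operatorname{clip}_{[-1,1]}\Big(\frac{R-mN/2}{\sigma_0}\Big)\in\Big[\frac14,\frac34\Big].$$

Paley–Zygmund gives $\mathbb P(|mY-mN/2|\ge\sigma_0/2)\ge3/16$. The rest of the return is symmetric and independent of $Y$. Hence $\mathbb Eg(R)=\frac12$, and

$$\alpha_1\ge\mathbb E|g(R)-\tfrac12|\ge25\alpha\cdot\tfrac12\cdot\tfrac3{32}\ge\alpha.$$

Flipping one coordinate of $\nu$ changes $R$ by a variable with second moment at most $8\varepsilon^2H/(C(d-1))$. For Bernoulli means $a,b\in[\frac14,\frac34]$, the Kullback–Leibler divergence is at most $\frac{16}3(a-b)^2$. The two datasets therefore have divergence at most $Kn\alpha^2\varepsilon^2/(C\tau d)$. Choose

$$\varepsilon=\min\Big\{1,\frac1{K'\alpha}\sqrt{\frac{C\tau d}n}\Big\},$$

with $K'$ an absolute constant large enough that Pinsker's inequality bounds their total variation distance by $1/2$.

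The optimal action in a first half is $1\{\zeta_t\nu_{i_t}=1\}$, and each mistake costs $\varepsilon$. For a fixed policy, the expected numbers of mistakes at index $i$ under the two signs of $\nu_i$ sum to $mN/(d-1)$. Averaging over $\nu$ and summing over $i$ gives an expected loss of at least $\varepsilon mN/4\ge\varepsilon H/16$.

The larger of the two lower bounds proves Theorem 4. □

## E. APPLICATIONS

**Proof of Corollary 1.** Concatenate $h$ and $h'$ into one chain of length $2H$. It satisfies Assumption 2 with the same $\tau$. The difference $F(h)-F(h')$ is the return of the reward $(f,-f)$, and has standard deviation $\sqrt2\operatorname{sd}(F)$. Apply (3) to this chain, and then Theorem 2 to the original process. For the logistic loss, symmetry and strict convexity give $b_0=0$ in Appendix C. The reference predictor thus remains admissible without an intercept.

For the last claim, let $S=R^k(h)-R^k(h')$. Use the identity

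$$\mathbb E|S|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\mathbb Ee^{i\omega S}}{\omega^2}\,d\omega.$$

Compare it with the same identity for a Gaussian of equal variance, using (8) on $[0,T]$ and the trivial bound beyond $T$. This gives $\big|\mathbb E|S|-2\sigma_k/\sqrt\pi\big|\le K\tau$.

Here $c_k=\theta\,\mathbb E|S|/(4\sigma_k^2)$. With $c_k^*=\theta/(2\sqrt\pi\,\sigma_k)$, we get $|c_k-c_k^*|\le Kc_k^*\tau/\sigma_k$. Writing $c^*=\sum_kp_kc_k^*$, it follows that $c\le Kc^*$ and

$$\operatorname{sd}\Big(c\bar R-\sum_kp_kc_k^*R^k\Big)\le K\tau c^*.$$

Divide by $c^*$ and combine with (3) and Theorem 2. □

**Proof of Corollary 2.** We have $\bar r_t=\gamma_tr$, where $(\gamma_t)$ is a convex combination of the experts' weight sequences. Its time average $\bar\gamma$ is at least the stated divisor. We claim that every time-independent $f$ satisfies

$$|\operatorname{Cov}(\bar R-\bar\gamma R,F)|\le K\tau\operatorname{sd}(F).\tag{17}$$

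If $H\le2\tau$, this follows from Cauchy–Schwarz. Otherwise, centre $f$. Let $P$ be the kernel of $(X_t)$ and $P^*$ its adjoint. As in Appendix A, their $j$-th powers have norm at most $2^{-\lfloor j/\tau\rfloor/2}$ on centred functions.

Put $u=\sum_{j\ge0}P^jf$ and $u^*=\sum_{j\ge0}P^{*j}f$. Since $\mathbb E[F\mid X_1]=(I-P^H)u$, we have $\|u\|\le2\operatorname{sd}(F)$. Conditioning on $X_H$ gives the same bound for $u^*$. Now

$$\mathbb E[F\mid X_t=\cdot\,]=(u+u^*-f)-P^{H-t+1}u-P^{*t}u^*.$$

Take the inner product with $(\gamma_t-\bar\gamma)r$ and sum over $t$. The first term cancels, because $\sum_t(\gamma_t-\bar\gamma)=0$. The other two contribute at most $K\tau\operatorname{sd}(F)$. This proves (17).

Thus (2) holds on the span of $\mathcal F$ with $\bar\gamma r\in\mathcal F$ in place of $\bar r$. Appendix C applies to this reward, and dividing by $\bar\gamma$ finishes the proof. □
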